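# NONPARAMETRIC EXTREME REGRESSION QUANTILES UNDER DEPENDENCE: MINIMAX RATES FOR EVERY MIXING SPEED

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y_t=g(x_t)+u_t$, $u_t\ge0$, where $g$ lies in a Hölder ball on $[0,1]^d$ of known order and radius. We construct a piecewise polynomial extreme regression quantile estimator of $g$ and its derivatives, with a partition chosen from the data. For every sample, its $L_q$ error is bounded in terms of local minima of the errors, with the bandwidth optimized separately at each point. For strictly stationary samples we then find the minimax rate in probability, up to constants, in $L_q$, $q\in[1,\infty]$, and at the least favourable point. The result holds for an arbitrary marginal law, used as a lower bound on the mass near the boundary, and an arbitrary bound on the $\beta$-mixing coefficients. It extends to strong mixing at polynomial or exponential speed. The estimator attains the rate without knowing the marginal law or the mixing speed.

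For design densities bounded above and below and errors with tail index $\alpha$, geometric mixing costs a logarithmic factor. Mixing of order $n^{-\theta}$ costs a power of the sample size for every $\theta$, and creates a phase transition in $q$. Under such mixing, with uniform design and known Gamma errors, the estimator stays rate optimal if $\alpha\le1$ or $\alpha<2\theta/(1+\theta)$. It is not pointwise optimal if $\alpha$ exceeds both values.

## 1 Introduction

*Regression boundaries and dependent samples*

An extreme regression quantile is the highest surface of a given form that stays below all the observations. It estimates the lower edge of the conditional support of a response. Cost frontiers, reservation wages and the barriers of $(S,s)$ rules are edges of this kind, and the data on them are often time series.

Chernozhukov (1998) studied the local polynomial version of this estimator in the model

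$$y_t=g(x_t)+u_t,\qquad u_t\ge0,\qquad t=1,\dots,T,\tag{1.1}$$

where $g$ has smoothness $r$. His Theorem 1 says that, under a sampling condition on the covariates and with probability tending to one, the estimator with bandwidth $h$ satisfies

$$|\widehat{D^mg}(x)-D^mg(x)|\le Kh^{-[m]}\Big(\max_jU_j(x,h)+h^r\Big).\tag{1.2}$$

Here $[m]$ is the order of the derivative, and the $U_j$ are minima of the errors over finitely many parts of the window. Put $s=r-[m]$ and $\bar d=r\alpha+d$. For independent errors with $\mathbb P(u_t\le v\mid x_t)\asymp v^\alpha$ and a bandwidth tuned to $\alpha$, he deduced the rate $T^{-s/\bar d}$ pointwise and in $L_q$, and $(\log T/T)^{s/\bar d}$ in $L_\infty$. He named time series as a direction for further work.

The theory for independent samples is now well developed. Minimax rates for support boundaries are in Korostelev and Tsybakov (1993) and Härdle, Park and Tsybakov (1995); see also Hall and Van Keilegom (2009). For $d=1$ and equidistant design, Jirak, Meister and Reiß (2014) prove a deterministic form of (1.2) and adapt to both $r$ and $\alpha$. Drees, Neumeyer and Selk (2019) maximize the integral of the local polynomial. Selk, Tillier and Marigliano (2022) obtain the uniform rate of that estimator for all $d$, with i.i.d. errors independent of the design.

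Less is known under dependence. Chernozhukov (2005) treats linear extremal quantile regression under mixing, with a condition that excludes clusters of extremes. Kallel and Louhichi (2023) bound the Hausdorff distance between a dependent sample and its support, and Gao, Hou and Lin (2026) study nearest-neighbour radii of dependent samples. We know of no published minimax result for (1.1) under mixing conditions.

*Formulation and main results*

Theorem 1 replaces (1.2) by

$$\big\|\widehat{D^mg}-D^mg\big\|_q\le K\Big\|\inf_{h>0}h^{-[m]}\big(U(\cdot,h)+Lh^r\big)\Big\|_q,$$

where $U(x,h)$ is the smallest error in the whole window and $L$ is the Hölder radius. This holds for every sample, with no condition on the design or the errors. The estimator uses $r$ and $L$; unlike that of Jirak, Meister and Reiß, it does not adapt to smoothness.

Theorems 2 and 3 are the main result. For stationary samples they give the minimax rate for any marginal law of $(x_t,u_t)$ and any mixing speed, with constants that depend on neither. For a design density bounded above and below and tail index $\alpha$, the rates are as follows.

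| Mixing | At a point | $L_q$, $q<\infty$ | $L_\infty$ |
|---|---|---|---|
| independent | $T^{-s/\bar d}$ | $T^{-s/\bar d}$ | $(\log T/T)^{s/\bar d}$ |
| geometric | $(\log T/T)^{s/\bar d}$ | $(\log T/T)^{s/\bar d}$ | $(\log^2T/T)^{s/\bar d}$ |
| $n^{-\theta}$ | $T^{-s\theta/((1+\theta)\bar d)}$ | three regimes, see (4.2) | $T^{-s\theta/((1+\theta)\bar d)}$ |

Theorem 4 asks whether knowledge of the error law helps. For independent Gamma errors, averaging overtakes extremes at $\alpha=2$. Under mixing of order $n^{-\theta}$ the pointwise threshold becomes $\max\{1,2\theta/(1+\theta)\}$.

Section 2 defines the estimator, Section 3 gives the inequality, and Sections 4 and 5 give the rates. Proofs are in the appendix.

## 2 Construction of the Estimator

Let $\mathcal C=[0,1]^d$, and let $|\cdot|$ be the maximum norm on $\mathbb R^d$. Write $r=k+\gamma$ with $k\in\mathbb Z_+$ and $\gamma\in(0,1]$. Polynomials have total degree at most $k$. Observations with $x_t\notin\mathcal C$ are discarded.

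The letter $Q$ denotes a dyadic subcube of $\mathcal C$. Faces are assigned so that the cubes of each size partition $\mathcal C$. The side of $Q$ is $h_Q$, and $\varepsilon_Q\equiv Lh_Q^r$.

The following lemma is a form of the polynomial bounds behind the works cited above.

**Lemma 1** *There are an integer $\ell\ge2$ and a constant $K_1$, depending only on $(d,k)$, with the following property. Divide $Q$ into equal subcubes of side at most $2^{1-\ell}h_Q$. Let $P$ be a polynomial with $\int_QP\ge0$ and with $P\le\varepsilon$ at some point of each subcube, where $\varepsilon\ge0$. Then $\sup_Q|D^mP|\le K_1\varepsilon h_Q^{-[m]}$ for $[m]\le k$.*

The *cells* of $Q$ are its dyadic subcubes of side $2^{-\ell}h_Q$. Put $K_2=(1+K_1)(1+2d^k)$. If some cell of $\mathcal C$ contains no $x_t$, set all estimates to zero. Otherwise start from $Q=\mathcal C$ and proceed as follows.

1. Let $\hat P_Q$ be a measurably chosen solution of the linear program
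$$\max_P\int_QP\quad\text{s.t.}\quad P(x_t)\le y_t\ \text{ for all }x_t\in Q.\tag{2.1}$$
2. If every cell of $Q$ contains an $x_t$ with $y_t-\hat P_Q(x_t)\le K_2\varepsilon_Q$, split $Q$ into its $2^d$ children and apply the procedure to each.
3. If not, define $\widehat{D^mg}$ on $Q$ as $D^m\hat P_Q$ truncated to $[-L,L]$.

Every cube reached has a design point in each subcube of side $2^{1-\ell}h_Q$. Let $P_0$ be a feasible constant in (2.1). By Lemma 1, the feasible $P$ with $\int_Q(P-P_0)\ge0$ form a compact set, so (2.1) has a solution. The procedure stops, because a cube that is split contains two distinct design points.

## 3 Finite-Sample Properties: Local Extreme Order Statistics

### 3.1 Assumption and Preliminaries

**Assumption 1** *The function $g:\mathbb R^d\to\mathbb R$ is measurable, and is $k$ times continuously differentiable on $\mathcal C$. On $\mathcal C$, $|D^mg|\le L$ for $[m]\le k$, and $|D^mg(x)-D^mg(x')|\le L|x-x'|^\gamma$ for $[m]=k$.*

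Let $\mathcal G$ be the class of such functions. Fix $m$ with $[m]\le k$, and recall that $s=r-[m]>0$. The norms $\|\cdot\|_q$ refer to Lebesgue measure on $\mathcal C$.

Let $B_Q\equiv Q\times[0,\varepsilon_Q]$. Call $Q$ *void* if no $(x_t,u_t)$, $1\le t\le T$, lies in $B_Q$. Subcubes of a void cube are void. Let $H(x)$ be the side of the largest cube that contains $x$ and has a void cell. With $\min\varnothing=\infty$, define

$$U(x,h)\equiv\min\{u_t:|x_t-x|\le h\},\qquad\Delta(x)\equiv1\wedge\min_t\max\big\{|x-x_t|,(u_t/L)^{1/r}\big\}.$$

### 3.2 The Basic Inequality

**Theorem 1** A SHARP BOUND FOR EVERY SAMPLE. *There is $K=K(d,r)$ such that the following holds for all $g\in\mathcal G$, all points $x_t$, all numbers $u_t\ge0$ and all $q\in[1,\infty]$.*

*(i) $|\widehat{D^mg}(x)-D^mg(x)|\le KLH(x)^s$ for every $x\in\mathcal C$.*

*(ii)*
$$\big\|\widehat{D^mg}-D^mg\big\|_q\le KL\|\Delta^s\|_q\le K\Big\|\inf_{h>0}h^{-[m]}\big(U(\cdot,h)+Lh^r\big)\Big\|_q.$$

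*(iii) Some $\tilde g\in\mathcal G$ has $0\le\tilde g(x_t)\le u_t/2$ for all $t$ and $\|D^m\tilde g\|_q\ge K^{-1}L\|\Delta^s\|_q$.*

REMARKS:

(1) The data $y_t=u_t$ are explained both by the boundary $0$ and by $\tilde g$, with errors that agree within a factor two. So (ii) cannot be improved beyond a constant, even for an observer who is told every error up to that factor.

(2) Running the procedure with $L'>L$ multiplies the first bound in (ii) by at most $L'/L$.

(3) For exact function values, Krieg and Sonnleitner (2024) characterize the optimal recovery error by a norm of the distance to the sampling points. Parts (ii) and (iii) are an analogue for one-sided errors of unknown sizes.

## 4 Rates of Convergence

### 4.1 General Results

Let $Z_t=(x_t,u_t)$, $t\in\mathbb Z$, and $\mathcal F_t=\sigma(Z_i:i\le t)$. Let $\beta(n)$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge n}$ and the product of their laws. Let $\alpha_{\rm mix}(n)$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over events $A,A'$ determined by these two half-sequences. Then $\alpha_{\rm mix}(n)\le\beta(n)$.

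Fix any probability measure $\mu$ on $\mathbb R^d\times[0,\infty)$ and any nonincreasing sequence $b(n)\ge0$, $n\ge1$. Put $\pi_Q\equiv\mu(B_Q)$.

**Assumption 2** *$(Z_t)$ is strictly stationary, and $\mathbb P(Z_0\in B_Q)\ge\pi_Q$ for every $Q$.*

**Assumption 3** *Either (3a) $\beta(n)\le b(n)$ for all $n\ge1$, or (3b) $\sum_{i\ge0}\alpha_{\rm mix}(2^in)\le b(n)$ for all $n\ge1$.*

Let $\mathcal M(\mu,b)$ be the set of models satisfying Assumptions 1–3. One may take $\mu$ to be the law of $Z_0$. No density, regular variation or exogeneity is required.

For $S>0$, call a finite family $\mathcal Q$ of disjoint cubes *$S$-admissible* if

$$\sum_{Q\in\mathcal Q:\ S\pi_Q>n}\pi_Q\le b(n)\qquad\text{for every integer }n\ge1.\tag{4.1}$$

The idea is that a process can miss $B_Q$ for $S$ periods by grouping its visits into runs of length about $S\pi_Q$. The total mass of the runs longer than $n$ is then charged to $\beta(n)$. So (4.1) describes the families of boxes that can be hidden together.

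Let $h_0$ be the largest side of a cube that is $T$-admissible by itself. A cube of side $h\le T^{-1/d}$ with the least $\pi_Q$ qualifies, so $h_0\ge T^{-1/d}/2$. Let $h_\infty\ge h_0$ be the largest $h$ such that, for some $N\ge1$, some $N$ cubes of side $h$ form a $T/\log(eN)$-admissible family. Define

$$\rho_0\equiv h_0^s,\qquad\rho_\infty\equiv h_\infty^s,\qquad\rho_q\equiv\sup_{\mathcal Q\ T\text{-admissible}}\Big(\sum_{Q\in\mathcal Q}h_Q^{d+qs}\Big)^{1/q}\quad(1\le q<\infty).$$

**Theorem 2** UPPER BOUNDS. *Let $q\in[1,\infty]$ and $\delta\in(0,1)$. There is $K=K(d,r,q,\delta)$ such that, for all $T,\mu,b$, every model in $\mathcal M(\mu,b)$ and every $x\in\mathcal C$,*

$$\mathbb P\big(|\widehat{D^mg}(x)-D^mg(x)|>KL\rho_0\big)\le\delta,\qquad\mathbb P\big(\|\widehat{D^mg}-D^mg\|_q>KL\rho_q\big)\le\delta.$$

Let $F(\cdot|x)$ be the conditional distribution function of the error under $\mu$.

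**Theorem 3** LOWER BOUNDS. *There is $c=c(d,r)>0$ such that, for all $T,\mu,b$ and $q\in[1,\infty]$, there is a point $x^*\in\mathcal C$ for which every estimator $\tilde D$ satisfies*

$$\sup\mathbb P\big(|\tilde D(x^*)-D^mg(x^*)|\ge cL\rho_0\big)\ge\tfrac14,\qquad\sup\mathbb P\big(\|\tilde D-D^mg\|_q\ge cL\rho_q\big)\ge\tfrac14.$$

*The suprema are over the models in $\mathcal M(\mu,b)$ in which (3a) holds, $x_t$ has the same law as under $\mu$, and*

$$F(v|x)\le\mathbb P(u_t\le v\mid x_t=x)\le F(2v|x).$$

*If every $F(\cdot|x)$ is concave on $[0,\infty)$, they may be restricted further to models in which $Z_0$ has law exactly $\mu$.*

REMARKS:

(1) The estimator of Section 2 does not depend on $\mu$, $b$ or $q$. It is therefore rate optimal for all of them at once.

(2) The concave case includes exponential, uniform and half-normal errors, with or without an atom at zero. For these laws, knowing the joint law of $(x_t,u_t)$ does not improve the rate.

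(3) If $b=0$, then $\rho_q=\|h_T^s\|_q$ for $q<\infty$. Here $h_T(x)$ is the side of the largest cube containing $x$ with $T\pi_Q\le1$, or zero if there is none. This covers tail indices that vary with $x$, and designs that vanish or are singular.

### 4.2 Special Cases: Weibull-Type Tails

**Corollary 1** *Suppose $c_1h_Q^{\bar d}\le\pi_Q\le c_2h_Q^{\bar d}$ for all $Q$, where $\bar d=r\alpha+d$ and $\alpha,c_1,c_2>0$. Let $T\ge2$ and $1\le q<\infty$. The following hold with constants independent of $T$.*

*(i) If $b=0$, then $\rho_0\asymp\rho_q\asymp T^{-s/\bar d}$ and $\rho_\infty\asymp(\log T/T)^{s/\bar d}$.*

*(ii) If $b(n)=c_3\exp(-c_4n^\varsigma)$ with $c_3,c_4,\varsigma>0$, then*
$$\rho_0\asymp\rho_q\asymp\big((\log T)^{1/\varsigma}/T\big)^{s/\bar d},\qquad\rho_\infty\asymp\big((\log T)^{1+1/\varsigma}/T\big)^{s/\bar d}.$$

*(iii) If $b(n)=c_3n^{-\theta}$ with $c_3,\theta>0$, then $\rho_0\asymp\rho_\infty\asymp T^{-s\theta/((1+\theta)\bar d)}$. With $\chi\equiv\theta\bar d+r\alpha$,*
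$$\rho_q\asymp\begin{cases}T^{-s\theta/\chi},&qs<\chi,\\ T^{-s\theta/\chi}(\log T)^{1/q},&qs=\chi,\\ T^{-(s+d/q)\theta/((1+\theta)\bar d)},&qs>\chi.\end{cases}\tag{4.2}$$

REMARKS:

(1) The condition on $\pi_Q$ holds if the design density is bounded above and away from zero on $\mathcal C$, and $F(v|x)\asymp v^\alpha$ uniformly for $v\le L$.

(2) In (ii) and (iii), the bound $\alpha_{\rm mix}\le b$ implies (3b) with a multiple of $b$. So the minimax rates under strong mixing and under $\beta$-mixing coincide.

(3) The first rate in (4.2) is the rate for independent data with $\alpha$ replaced by $\alpha(1+1/\theta)$. For every $q<\infty$, (4.2) is faster by a power of $T$ than the rate suggested by the usual effective sample size $T^{\theta/(1+\theta)}$ of blocking arguments.

(4) Under polynomial mixing the uniform rate carries no logarithm. Only a bounded number of boxes of the critical size can be hidden.

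## 5 Known Error Distribution

For nonconcave $F$, Theorem 3 lets the error law vary within a factor two in scale. The next result shows when this freedom matters.

**Theorem 4** *Let $\mu$ be the product of the uniform law on $\mathcal C$ and the law with density $v^{\alpha-1}e^{-v}/\Gamma(\alpha)$, and let $b(n)=n^{-\theta}$ with $\theta>0$. Let $\mathcal M_0$ consist of the models in $\mathcal M(\mu,b)$ in which $Z_0$ has law $\mu$.*

*(i) If $\alpha\le1$ or $\alpha<2\theta/(1+\theta)$, both bounds of Theorem 3 hold over $\mathcal M_0$, with $c=c(d,r,L,\alpha,\theta)>0$.*

*(ii) If $\alpha>\max\{1,2\theta/(1+\theta)\}$, there are $\eta>0$ and an estimator $\tilde D$ with*
$$\sup_{x\in\mathcal C}\sup_{\mathcal M_0}\mathbb E|\tilde D(x)-D^mg(x)|=O(T^{-\eta}\rho_0).$$

The case $\alpha=2\theta/(1+\theta)>1$ is not decided here.

## 6 Conclusion

With known smoothness, one extreme regression quantile estimator attains the minimax rate on every class $\mathcal M(\mu,b)$. The rate is determined by the families of boxes near the boundary that a mixing process can avoid. Sharp constants, limit laws under clustering, and adaptation to smoothness under dependence are not treated here.

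## APPENDIX: Proofs of Theorems and Lemmas

NOTATION. $M$ denotes positive constants that may change from line to line. In the proof of Theorem 2 they depend only on $(d,r,q)$. In the proofs of Corollary 1 and Theorem 4 they may depend on the other fixed parameters too. They never depend on $T$ or on the shrinking factor $a$ introduced below. For $q<\infty$ put $w=d+qs$.

Fix a nonzero $C^\infty$ function $\phi\ge0$ with compact support in $(0,1)^d$. Let $\phi_Q(x)=\varepsilon_Q\phi((x-x_Q)/h_Q)$, where $x_Q$ is the lower corner of $Q$. Scale $\phi$ by a constant depending on $(d,r)$, so that $\phi_Q\le\varepsilon_Q/2$ and $\phi_Q$ satisfies the bounds of Assumption 1 with $L/2$. At most two bumps on disjoint cubes are nonzero at two given points, so finite sums of such bumps lie in $\mathcal G$. For some $c_\phi=c_\phi(d,r)>0$,

$$\|D^m\phi_Q\|_q\ge c_\phi Lh_Q^{s+d/q},\qquad1\le q\le\infty.\tag{A.1}$$

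PROOF OF LEMMA 1. By scaling, take $Q=\mathcal C$. Put $I=\int|P|$. By equivalence of norms, there is $N=N(d,k)\ge1$ such that $P$ and all its derivatives are bounded by $NI$. Hence $P\le\varepsilon+d2^{1-\ell}NI$ on $Q$. Since $\int P\ge0$,

$$I\le2\int P^+\le2\varepsilon+4d2^{-\ell}NI.$$

If $2^\ell\ge8dN$, this gives $I\le4\varepsilon$. Take $K_1=4N$. ■

PROOF OF THEOREM 1. *Cubes without void cells.* Let $Q$ be such a cube, and let $P_Q$ be the Taylor polynomial of $g$ at its centre. Then $|D^m(g-P_Q)|\le d^k\varepsilon_Qh_Q^{-[m]}$ on $Q$. So $P^-=P_Q-d^k\varepsilon_Q$ is feasible in (2.1), and $R=\hat P_Q-P^-$ has $\int_QR\ge0$.

Each cell contains an $x_t$ with $u_t\le\varepsilon_Q$. At this point

$$R(x_t)\le y_t-P^-(x_t)\le(1+2d^k)\varepsilon_Q.$$

Lemma 1 gives $|D^mR|\le K_1(1+2d^k)\varepsilon_Qh_Q^{-[m]}$ on $Q$. Therefore

$$\sup_Q|D^m(\hat P_Q-g)|\le K_2Lh_Q^s.\tag{A.2}$$

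At the same points, $y_t-\hat P_Q(x_t)=y_t-P^-(x_t)-R(x_t)\le K_2\varepsilon_Q$. So $Q$ is split if it is reached.

*Cubes that are split.* Let $Q$ be any split cube and $Q'$ a child. Since $\hat P_Q$ is feasible on $Q'$, the polynomial $\hat P_{Q'}-\hat P_Q$ has nonnegative integral over $Q'$. By the splitting rule, it is at most $K_2\varepsilon_Q$ at one point of each cell of $Q$ inside $Q'$. Lemma 1 gives

$$\sup_{Q'}|D^m(\hat P_{Q'}-\hat P_Q)|\le2^kK_1K_2Lh_Q^s.\tag{A.3}$$

*Part (i).* If $H(x)=1$, the error is at most $2L$. Otherwise the cube of side $2H(x)$ containing $x$ has no void cell, and neither do its ancestors. So it is reached and split. Apply (A.2) to it, and add (A.3) along the chain down to the final cube containing $x$. The sum is geometric, because $s\ge\gamma$. Truncation does not increase the error.

*Part (ii).* The maximal cubes with a void cell partition $\mathcal C$, and $H=h_Q$ on each of them. On the concentric half-size cube of a void cell of $Q$ we have $\Delta\ge2^{-\ell-2}h_Q$. Hence $\|H^s\|_q\le2^{(\ell+1)d+(\ell+2)s}\|\Delta^s\|_q$, which proves the first inequality.

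For the second, put $h'=\max\{h,(U(x,h)/L)^{1/r}\}$. Then $\Delta(x)\le h'$, and $Lh'^s\le h^{-[m]}Lh'^r\le h^{-[m]}(U(x,h)+Lh^r)$.

*Part (iii).* On a cube $Q$ that is not void, $\Delta\le h_Q$. Every point other than the $x_t$ lies in a maximal void cube $Q$, on which therefore $\Delta\le2h_Q$. Thus

$$\|\Delta^s\|_q^q\le2^{qs}\sum_{Q\text{ maximal void}}h_Q^w,\qquad\|\Delta\|_\infty\le2\max_{Q\text{ void}}h_Q.\tag{A.4}$$

Let $\tilde g=\sum\phi_Q$, over finitely many maximal void cubes that carry half of this sum. For $q=\infty$, use one largest void cube. If $x_t$ lies in such a cube, then $u_t>\varepsilon_Q\ge2\phi_Q(x_t)$. Now apply (A.1). ■

LEMMAS 2–4. Call a family *$(S,\Lambda)$-admissible* if (4.1) holds with $\Lambda b(n)$ on the right. This property is preserved when $S$ decreases or $\Lambda$ increases. For a power of two $a$, let $Q^{(a)}$ be a subcube of $Q$ of side $h_Q/a$ with the least $\pi$. Let $\mathcal Q^{(a)}=\{Q^{(a)}:Q\in\mathcal Q\}$.

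**Lemma 2** *We have $\pi_{Q^{(a)}}\le a^{-d}\pi_Q$. If $\mathcal Q$ is $(S,\Lambda)$-admissible, then $\mathcal Q^{(a)}$ is $(a^dS,a^{-d}\Lambda)$-admissible.*

Proof. The boxes of the $a^d$ subcubes are disjoint subsets of $B_Q$, which gives the first claim. So $a^dS\pi_{Q^{(a)}}>n$ implies $S\pi_Q>n$, and the second claim follows. ■

Let $\tau_Q\le\infty$ be the least $n$ such that $(Z_1,\dots,Z_n)$ visits $B_Q$ with probability at least $1/8$.

The next lemma charges the mixing coefficient once for a whole family of boxes. Bounds of this type for variances are in Viennet (1997) and Rio (2017, Ch. 1). Under (3b) we also use Cantor-type blocks, as in Merlevède, Peligrad and Rio (2009), and a Hilbert-space covariance bound of the kind given by Dehling and Philipp (1982).

**Lemma 3** *Under Assumptions 2 and 3, a finite family of disjoint cubes with $\tau_Q\ge3S$ for all its members is $(S,32)$-admissible.*

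Proof. Fix $n$. Let $B_1,\dots,B_N$ be the boxes of the members with $S\pi_Q>n$, and put $p_j=\mathbb P(Z_0\in B_j)$. Since $3S>3n/p_j$, the box $B_j$ is visited during $[1,3n/p_j]$ with probability less than $1/8$. It suffices to show that $\sum_jp_j\le32b(n)$.

*Case (3a).* Put $e_j=\mathbb E\big(p_j-\mathbb P(Z_n\in B_j\mid\mathcal F_0)\big)^+$. The boxes are disjoint, so $\sum_je_j\le\beta(n)$.

Let $v_i$ be the probability of missing $B_j$ at the times $1,1+n,\dots,1+(i-1)n$. Conditioning gives $v_{i+1}\le(1-p_j)v_i+e_j$, so $v_i\le(1-p_j)^i+e_j/p_j$. For $i=\lceil1/p_j\rceil$ these times are at most $2n/p_j$. Hence $7/8<e^{-1}+e_j/p_j$, so $p_j<2e_j$. Sum over $j$.

*Case (3b).* Put $n_i=2^{\lfloor i/2\rfloor}n$ and $I_0=\{1\}$. Let $I_{i+1}=I_i\cup I_i'$, where $I_i'$ is the translate of $I_i$ that starts at $\max I_i+n_i$. Then $I_i$ has $2^i$ elements, and

$$\max I_i\le2^i\Big(1+\sum_{l\ge0}n_l2^{-l-1}\Big)\le3n2^i.$$

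Let $\xi_{ij}$ and $\xi'_{ij}$ indicate a visit to $B_j$ during $I_i$ and $I_i'$. Put $v_{ij}=\mathbb E\xi_{ij}\le2^ip_j$ and $c_{ij}=\operatorname{cov}(\xi_{ij},\xi'_{ij})$. By stationarity,

$$v_{i+1,j}=2v_{ij}-v_{ij}^2-c_{ij}.\tag{A.5}$$

We use Grothendieck's inequality (see Pisier, 2012). If a finite real matrix satisfies $|\sum A_{ll'}\sigma_l\sigma'_{l'}|\le1$ for all signs $\sigma_l,\sigma'_{l'}$, then $|\sum A_{ll'}\langle z_l,z'_{l'}\rangle|\le2$ for all vectors in a Euclidean unit ball.

Consider the random vectors $(\operatorname{sign}(c_{ij})\xi_{ij})_j$ and $(\xi'_{ij})_j$. They take finitely many values. Their Euclidean norms are at most $2^{i/2}$, because the boxes are disjoint. Any two $\pm1$-valued functions of them have covariance at most $4\alpha_{\rm mix}(n_i)$ in absolute value. Apply the inequality to their joint law minus the product of their laws. This gives

$$\sum_j|c_{ij}|\le8\cdot2^i\alpha_{\rm mix}(n_i).$$

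So the numbers $e_j=\sum_i2^{-i-1}|c_{ij}|$ satisfy $\sum_je_j\le8\sum_i\alpha_{\rm mix}(2^in)\le8b(n)$.

For each $j$ choose $i\ge0$ with $1/2<2^ip_j\le1$. Iterating (A.5),

$$2^{-i}v_{ij}\ge p_j-2^{i-1}p_j^2-e_j\ge p_j/2-e_j.$$

But $\max I_i\le3n/p_j$, so $v_{ij}<1/8$ and $2^{-i}v_{ij}<p_j/4$. Hence $p_j<4e_j$. Sum over $j$. ■

**Lemma 4** *Under Assumptions 2 and 3, every cube satisfies*
$$\mathbb P(Q\text{ is void})\le2e^{-T/(16\tau_Q)}+16(2h_0)^d.$$

Proof. We may assume $h\equiv2h_0\le1$. Some cube of side $h$ has $\pi\le h^d$, and it is not $T$-admissible. So $b(n)<h^d$ for some $n<Th^d$. Hence $\alpha_{\rm mix}(n)\le h^d$ for all $n\ge Th^d$.

Let $J=\lfloor\min\{T/(2\tau_Q),h^{-d}/2\}\rfloor$. If $J\ge1$, then $\{1,\dots,T\}$ contains $J$ blocks of length $\tau_Q$ at distances $\lceil T/(2J)\rceil\ge Th^d$ from one another. The probability $v_i$ of missing $B_Q$ in the first $i$ blocks satisfies $v_{i+1}\le\frac78v_i+h^d$. So $\mathbb P(Q\text{ is void})\le(7/8)^J+8h^d$, which is also true for $J=0$.

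Finally, $(7/8)^{\lfloor z\rfloor}\le\frac87e^{-z/8}$ and $\frac87e^{-h^{-d}/16}\le8h^d$. ■

PROOF OF THEOREM 2. Let $a$ be a power of two with $a^d\ge96$.

1. *A fixed point.* Let $Q$ have side $2ah_0\le1$. If $\tau_Q\ge3Ta^{-d}$, Lemmas 3 and 2 make $Q^{(a)}$ a $T$-admissible cube of side $2h_0$, which is impossible. So by Lemma 4,
$$\mathbb P(Q\text{ is void})\le2e^{-a^d/48}+16a^{-d}\le Ma^{-d}.$$
The event $H(x)=h$ requires one of $2^{\ell d}$ given cubes of side $2^{-\ell}h$ to be void. Summing over dyadic $h$ gives $\mathbb P(H(x)\ge2^{\ell+1}ah_0)\le Ma^{-d}$. Take $a$ large and use Theorem 1(i).

2. *The uniform norm.* Let $\mathcal E$ be the event that no cube of side at least $2ah_\infty$ is void. It is sure if $2ah_\infty>1$. Otherwise list the $N=(2ah_\infty)^{-d}$ cubes of that side as $Q_1,\dots,Q_N$, in decreasing order of $\tau$.

   Suppose $\tau_{Q_i}\ge3Ta^{-d}/\log(ei)$. By Lemmas 3 and 2, the family $\{Q_1,\dots,Q_i\}^{(a)}$ is then $T/\log(ei)$-admissible. Its cubes have side $2h_\infty$, which is impossible. Lemma 4 now gives
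$$\mathbb P(\mathcal E^c)\le2\sum_{i\ge1}(ei)^{-a^d/48}+16N(2h_0)^d\le Ma^{-d}.$$
On $\mathcal E$ we have $\Delta\le2ah_\infty$. Use Theorem 1(ii).

3. *The $L_q$ norm, $q<\infty$.* Put $V=\rho_q^q$. We first show that
$$\sum_{Q:\ \tau_Q\ge T/J}h_Q^w\le MJ^{w/d}V\quad(J\ge1),\qquad h_\infty^w\le MV.\tag{A.6}$$
Take a finite family $\mathcal Q$ of maximal cubes with $\tau_Q\ge T/J$. Let $a'$ be the least power of two with $a'^d\ge96J$. By Lemmas 3 and 2, $\mathcal Q^{(a')}$ is $T$-admissible, so $\sum_{\mathcal Q}h_Q^w\le a'^wV$. The sum of $h^w$ over all subcubes of $Q$ is $h_Q^w/(1-2^{-qs})$. This proves the first bound.

   For the second, take a family of $N$ cubes that defines $h_\infty$. Shrink it by the least power of two $a'$ with $a'^d\ge\log(eN)$. By Lemma 2, $V\ge N(h_\infty/a')^w\ge h_\infty^w/M$.

   Now group the cubes according to $J-1\le T/\tau_Q<J$. By (A.4), Lemma 4 and (A.6),
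$$\mathbb E\big[1_{\mathcal E}\|\Delta^s\|_q^q\big]\le M\sum_{J\ge1}e^{-(J-1)/16}J^{w/d}V+Mh_0^d\sum_{h_Q<2ah_\infty}h_Q^w\le MV+Mh_0^d(ah_\infty)^{qs}.$$
Since $h_0\le h_\infty$, this is at most $Ma^{qs}V$. Choose $a$ with $\mathbb P(\mathcal E^c)\le\delta/2$, and apply Markov's inequality and Theorem 1(ii). ■

LEMMA 5. Processes that linger in rare states are the classical extremal examples for mixing conditions; see Doukhan, Massart and Rio (1994). The version below has a prescribed marginal and an explicit mixing bound.

**Lemma 5** *Let $\nu$ be a probability measure on a Euclidean space, let $\nu(A)\le1/2$, and let $\lambda:A\to\{1,2,\dots\}$ be measurable. There is a stationary sequence $(\zeta_t)$ with marginal $\nu$ and*
$$\beta(n)\le3\nu\{z\in A:\lambda(z)>n\}.$$
*On the same probability space there is a Poisson process $\Pi$ on $A$ with intensity*
$$\kappa\big(1+(T-1)/\lambda(z)\big)\nu(dz),$$
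*where $\kappa\in[1,3/2]$ depends only on $\nu(A)$. Every $\zeta_t\in A$ with $1\le t\le T$ is a point of $\Pi$. The law of $(\zeta_1,\dots,\zeta_T)$ given $\Pi$ depends on $\nu$ only through $\nu(\cdot|A^c)$.*

Proof. Define $\kappa$ by $1-e^{-\kappa\nu(A)}=\nu(A)$, with $\kappa=1$ if $\nu(A)=0$. Take a Poisson process of points $(\sigma,z,\xi)\in\mathbb Z\times A\times[0,1]$, with intensity $\kappa\lambda(z)^{-1}\nu(dz)\,d\xi$ for each $\sigma$. A point is *alive* at the times $\sigma\le t<\sigma+\lambda(z)$.

Let $\zeta_t$ be the mark $z$ of the living point with the least $\xi$. If no point is alive, let $\zeta_t$ be an independent draw from $\nu(\cdot|A^c)$. The sequence is stationary. The marks alive at a given time are Poisson with intensity $\kappa\nu$ on $A$, so $\zeta_t$ has law $\nu$.

Replace the points with $\sigma\le0$ by an independent copy. The new $(\zeta_t)_{t\ge n}$ has the original law and is independent of the original $(\zeta_t)_{t\le0}$. It equals the old one unless an original or replacement point with $\sigma\le0$ is alive at time $n$. Hence

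$$\beta(n)\le2\kappa\int_A\frac{(\lambda(z)-n)^+}{\lambda(z)}\,\nu(dz),$$

which gives the mixing bound.

Let $\Pi$ consist of the marks of the points alive at some time in $[1,T]$. A mark $z$ has $T+\lambda(z)-1$ possible birth times, which gives the stated intensity. Given $\Pi$, the birth times and the $\xi$ are independent and uniform. ■

PROOF OF THEOREM 3. 1. *The models.* Let $\mathcal Q_0$ be a nonempty $S$-admissible family with $S\le T$, and put $\mathcal Q=\mathcal Q_0^{(32)}$. By Lemma 2, $\mathcal Q$ is $(32S,1/32)$-admissible and $\sum_{\mathcal Q}\pi_Q\le1/32$.

Apply Lemma 5 with $\nu=\mu$, $A=\bigcup_{\mathcal Q}B_Q$, and $\lambda=\max\{1,\lceil32S\pi_Q\rceil\}$ on $B_Q$. The resulting sequence $\zeta_t=(x_t,u_t^0)$ has $\beta(n)\le b(n)$. The mean number of points of $\Pi$ in $B_Q$ is at most

$$\tfrac32\big(\tfrac1{32}+\tfrac T{32S}\big)\le\tfrac T{7S}.$$

So the events $\mathcal E_Q$ that $\Pi$ has no point in $B_Q$ are independent, each with probability at least $e^{-T/(7S)}$.

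For $\omega\in\{0,1\}^{\mathcal Q}$ put

$$g_\omega=\sum_{Q\in\mathcal Q}\omega_Q\phi_Q,\qquad u_t=\max\{u_t^0-g_\omega(x_t),\,u_t^0/2\}.$$

Since $u_t^0/2\le u_t\le u_t^0$, these models satisfy all the stated conditions. (Varying the error law together with $g$ is also the device of Jirak, Meister and Reiß (2014) for $\alpha>2$.) If $x_t\in Q$ and $u_t^0>\varepsilon_Q$, then $y_t=u_t^0$. So on $\mathcal E_Q$ the data do not depend on $\omega_Q$.

2. *Concave laws.* By Khinchine's theorem (Feller, 1971, V.9), $F(\cdot|x)$ is the law of $W\xi$, where $\xi$ is uniform on $[0,1)$ and independent of $W\ge0$. The distribution function of $W$ is $F(v|x)-vF'(v+|x)$ for $v>0$, which is measurable in $x$.

Apply Lemma 5 to the law of $(x,u^0,W)$ with $u^0=W\xi$, keeping the same conditions on $(x,u^0)$ in the definitions of $A$ and $\lambda$. Let $u_t\in[0,W_t)$ be $u_t^0-g_\omega(x_t)$ reduced modulo $W_t$, with $u_t=0$ if $W_t=0$. Then $(x_t,u_t)$ has law $\mu$. Also $y_t=u_t^0$ whenever $u_t^0\ge g_\omega(x_t)$. So again the data do not depend on $\omega_Q$ on $\mathcal E_Q$.

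3. *Testing.* Let $\omega$ be uniform and independent of everything else. It suffices to bound the probabilities averaged over $\omega$. Let $\hat\omega_Q\in\{0,1\}$ minimize the $L_q(Q)$ distance between $\tilde D$ and $\hat\omega_QD^m\phi_Q$. If $\hat\omega_Q\ne\omega_Q$, the error on $Q$ is at least $\frac12\|D^m\phi_Q\|_q$. Given the construction of Lemma 5, this has probability $1/2$ on $\mathcal E_Q$.

For $q<\infty$, take $S=T$ and $\sum_{\mathcal Q_0}h_Q^w\ge\rho_q^q/2$. Then

$$\mathbb P(\hat\omega_Q\ne\omega_Q)\ge\tfrac12e^{-1/7}\ge\tfrac37.\tag{A.7}$$

The fraction of the total weight $\sum_{\mathcal Q}h_Q^w$ carried by the wrong coordinates lies in $[0,1]$ and has mean at least $3/7$. So it is at least $1/7$ with probability at least $1/3$. Now use (A.1).

For $q=\infty$, take the $N$ cubes that define $h_\infty$, with $S=T/\log(eN)$. At least one $\mathcal E_Q$ occurs with probability at least $1-\exp(-N(eN)^{-1/7})\ge1/2$. The first such coordinate is wrong with conditional probability $1/2$. Again use (A.1).

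For the pointwise bound, take the single cube that defines $h_0$, with $S=T$. Let $x^*$ maximize $|D^m\phi_Q|$, define $\hat\omega_Q$ from the value $\tilde D(x^*)$, and use (A.7). ■

PROOF OF COROLLARY 1. For bounded $T$ all the rates are of order one, so let $T$ be large. Suppose an $S$-admissible family contains $N\ge1$ cubes of side $h$, and $c_1Sh^{\bar d}\ge2$. Then (4.1) gives

$$c_1Nh^{\bar d}\le b\big(\lfloor c_1Sh^{\bar d}/2\rfloor\big).\tag{A.8}$$

*Parts (i) and (ii).* Put $p=0$ in (i) and $p=1/\varsigma$ in (ii). By (A.8), admissibility forces $Sh^{\bar d}\le M\log^p(e/h)$. Conversely, the family of all cubes of side $h$ has total mass at most $c_2h^{r\alpha}$. For small $h$ it is therefore $S$-admissible whenever $Sh^{\bar d}\le M^{-1}\log^p(e/h)$.

Taking $S=T$ gives the order of $h_0$ and shows that $\rho_q\ge\rho_0/M$. Also $\rho_q\le\rho_0$, since every member of a $T$-admissible family has side at most $h_0$. Taking $S=T/\log(eN)$ with $N\le h^{-d}$ gives the order of $h_\infty$.

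*Part (iii).* Put $h_+=T^{-\theta/((1+\theta)\bar d)}$ and $h_-=T^{-\theta/\chi}$. Note that $\chi+d=(1+\theta)\bar d$. By (A.8), and by $Nh^{\bar d}\le1$ when $c_1Sh^{\bar d}<2$, we always have

$$Nh^{\bar d}\le M(Sh^{\bar d})^{-\theta}.$$

With $S=T/\log(eN)$ this gives $h_0\le h_\infty\le Mh_+$, because $\log^\theta(eN)/N$ is bounded. With $S=T$ it gives $Nh^d\le M(h_-/h)^\chi$. Hence

$$\rho_q^q\le M\sum_{h\le Mh_+}h^{qs}\min\{1,(h_-/h)^\chi\},$$

where the sum is over dyadic $h$. This is the upper bound in (4.2).

Conversely, for each dyadic $h\ge h_-$ take $N_h$ cubes of side $h$, where

$$N_h=\big\lfloor\eta h^{-d}(h_-/h)^\chi\big\rfloor=\big\lfloor\eta(h_+/h)^{(1+\theta)\bar d}\big\rfloor$$

and $\eta>0$ is small and fixed. Their total volume is at most $\eta/(1-2^{-\chi})\le1$, so they can be placed disjointly in decreasing order of size. The left side of (4.1) with $S=T$ is at most

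$$c_2\eta\sum_{h:\ c_2Th^{\bar d}>n}(Th^{\bar d})^{-\theta}\le M\eta n^{-\theta}.$$

So the family is $T$-admissible for small $\eta$. Its largest cube has side of order $h_+$, which gives $h_0\ge h_+/M$. Also

$$\sum_hN_hh^w\ge M^{-1}\sum_{h_-\le h\le h_+/M}h^{qs}(h_-/h)^\chi,$$

which matches the upper bound in each of the three regimes. ■

PROOF OF THEOREM 4. Let $f$ and $F$ be the Gamma density and distribution function. Then $F(v)\le Mv^\alpha$ for all $v$, and $\pi_Q\asymp h_Q^d\varepsilon_Q^\alpha$.

*Part (i).* If $\alpha\le1$, then $F$ is concave and Theorem 3 applies. Otherwise choose $p$ with $\alpha/\theta<p<2-\alpha$.

Let $\mathcal Q_0$ be nonempty and $T$-admissible, and put $\mathcal Q=\mathcal Q_0^{(a)}$ for a large fixed power of two $a$. Then $\mathcal Q$ is $(a^dT,a^{-d})$-admissible and has volume at most $a^{-d}$. Let $\nu_\omega$ be the law of $(x,g_\omega(x)+u)$ when $(x,u)$ has law $\mu$. Generate the observations $(x_t,y_t)$ by Lemma 5, with $\nu=\nu_\omega$, $A=\bigcup_{\mathcal Q}Q\times[0,\infty)$ and

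$$\lambda(x,y)=\big\lceil a^dT\pi_Q\max\{1,y/\varepsilon_Q\}^{-p}\big\rceil,\qquad x\in Q.$$

Then $(x_t,u_t)$ has law $\mu$. Neither $\nu_\omega(A)$ nor $\nu_\omega(\cdot|A^c)$ depends on $\omega$.

To check mixing, divide $Q\times[0,\infty)$ into bands. Band $0$ is $y\le2\varepsilon_Q$, and band $i\ge1$ is $2^i\varepsilon_Q<y\le2^{i+1}\varepsilon_Q$. Band $i$ has mass at most $M2^{i\alpha}\pi_Q$. On it, $\lambda>n$ implies $a^dT\pi_Q>n2^{ip}$. Since $p\theta>\alpha$,

$$\beta(n)\le Ma^{-d}\sum_{i\ge0}2^{i\alpha}\lfloor n2^{ip}\rfloor^{-\theta}\le Ma^{-d}n^{-\theta}.$$

So the models lie in $\mathcal M_0$ for large $a$.

Next let $\omega$ and $\omega'$ differ only at $Q$. Let $\mathcal H^2$ be the integral of the squared difference of the square roots of the two intensities of $\Pi$. We have $a^d\pi_Q\le1$, and so

$$\mathcal H^2\le\frac{3h_Q^d}{a^d\pi_Q}\sup_{0\le v\le\varepsilon_Q}\int_0^\infty\max\{1,y/\varepsilon_Q\}^p\big(\sqrt{f(y-v)}-\sqrt{f(y)}\big)^2dy.$$

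The range $y\le2\varepsilon_Q$ contributes at most $M\varepsilon_Q^\alpha$ to the integral. Since $|(\sqrt f)'(y)|\le My^{(\alpha-3)/2}$, the rest contributes at most

$$M\varepsilon_Q^{2-p}\int_{2\varepsilon_Q}^\infty y^{\alpha+p-3}dy\le M\varepsilon_Q^\alpha.$$

Thus $\mathcal H^2\le Ma^{-d}$.

The two Poisson laws have Hellinger affinity $e^{-\mathcal H^2/2}$ (Reiss, 1993, Sec. 3.2). Their total variation distance is therefore at most $\mathcal H$, which is at most $1/7$ for large $a$. By the last claim of Lemma 5, the same bound holds for the laws of the two samples. Hence $\mathbb P(\hat\omega_Q\ne\omega_Q)\ge3/7$, as in (A.7).

The pointwise and $L_q$ bounds follow as in Theorem 3. The pointwise bound implies the $L_\infty$ bound, because $\rho_\infty\asymp\rho_0$ by Corollary 1(iii).

*Part (ii).* Take a cube in $\mathcal C$ of side $h$ that contains $x$, not necessarily dyadic. Let $\psi$ be a polynomial on this cube, and zero elsewhere, with $\int\psi P=D^mP(x)$ for all polynomials $P$. By scaling, $|\psi|\le Mh^{-d-[m]}$. Put

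$$\tilde D(x)=T^{-1}\sum_t\psi(x_t)(y_t-\alpha).$$

Its mean is $\int\psi g$, so its bias is at most $Mh^s$.

The variables $W_t=h^{d+[m]}\psi(x_t)(y_t-\alpha)$ have $\mathbb EW_t^2\le Mh^d$ and bounded moments of every order. Davydov's (1968) inequality states that $|\operatorname{cov}(X,X')|\le M\alpha_{\rm mix}(n)^{1-2/p}\|X\|_p\|X'\|_p$ for variables separated by lag $n$, where $p>2$. Let $V_n=\mathbb E(W_0|\mathcal F_{-n})-\mathbb EW_0$. Apply the inequality to $\operatorname{cov}(W_0,V_n)$ and $\operatorname{cov}(W_0,\operatorname{sign}V_n)$ with $p$ large. For any fixed $\vartheta\in(0,\theta)$,

$$\mathbb EV_n^2+\mathbb E|V_n|\le Mn^{-\vartheta}.$$

Telescope $W_t$ along its conditional expectations given $\mathcal F_{t-2^i}$, $0\le i\le I$. The increments at level $i$ have second moment at most $M\min\{h^d,2^{-i\vartheta}\}$. They are orthogonal at lags of $2^i$ or more. Therefore

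$$\mathbb E\Big|T^{-1}\sum_tW_t-\mathbb EW_0\Big|\le MT^{-1/2}\sum_{i\le I}\big(2^i\min\{h^d,2^{-i\vartheta}\}\big)^{1/2}+M2^{-I\vartheta}.$$

If $\theta>1$, take $\vartheta\in(1,\theta)$ and let $I\to\infty$. The bound is $MT^{-1/2}h^{d(1-1/\vartheta)/2}$. Balancing with the bias gives the risk $MT^{-s/(2r+d(1+1/\vartheta))}$.

If $\theta\le1$, take $2^I\asymp T^{1/(1+\vartheta)}$. The bound is $MT^{-\vartheta/(1+\vartheta)}$, and balancing gives the risk $MT^{-s/((r+d)(1+1/\vartheta))}$.

Now $\rho_0\asymp T^{-s/((r\alpha+d)(1+1/\theta))}$. Under the condition on $\alpha$, the risk is smaller than this by a power of $T$ once $\vartheta$ is close to $\theta$. ■
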